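# Private Personalized Learning: Benefit from Arbitrarily Different Users at the Privacy Cost of Identical Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

User-level differential privacy protects everything that a user contributes to a learning task. When $n$ users each draw $m$ samples from one distribution, its cost in convex optimization decays as $1/\sqrt m$. When the users are different, the best known privacy cost does not decay with $m$, even if every user keeps a personalized model. This raises a basic question: *must users be alike for their additional samples to pay for privacy?* We show that they need not be. Each loss is split into an adversarial component, which is unrestricted, and a stochastic component of size $\sigma$. The Private Envelope Gradient (PEG) method handles the first component locally and communicates only at the scale of the second. On a $d$-dimensional domain of diameter $D$, its excess risk is
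$$\widetilde{\mathcal O}\left(\frac{\sigma}{\sqrt m}\left(R+D\min\left\{1,\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}\right\}\right)\right)$$
against all reference models within average distance $R$ of a common point. Neither smoothness nor similarity of users is assumed. A lower bound matches this rate up to logarithmic factors. We also determine the rates without a trusted server and for finite model classes.

## 1 Introduction

User-level privacy has become a standard requirement in federated learning (McMahan et al., 2018; Levy et al., 2021). There are $n$ users with $m$ samples each, and replacing all samples of one user should be hard to detect. For convex losses with unit Lipschitz constant on a unit ball, two cases are well understood.

- (**Identical users**) If all samples follow one distribution, the optimal excess risk is $\widetilde\Theta\big(\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\varepsilon\sqrt m}\big)$, given enough users (Levy et al., 2021; Asi and Liu, 2024). The users' average gradients concentrate around one vector, so little noise is needed to hide a user.
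- (**Different users, one model**) If the distributions are arbitrary and a single model is released, the privacy cost is $\Omega\big(\min\{1,\frac{\sqrt d}{n\varepsilon}\}\big)$ for every $m$. Indeed, each user may hold $m$ copies of one loss, and then the lower bound of Bassily et al. (2014) applies.

In applications the users are different, but each can keep a model of its own. Bietti et al. (2022) studied this setting under joint differential privacy. Their privacy term is again of order $\sqrt d/(n\varepsilon)$. Once $m\gtrsim n^2\varepsilon^2/d$, their guarantee is no better than that of training alone. To our knowledge, the minimax rate has remained unknown. This leaves a basic question: *can arbitrarily different users with many samples still benefit from private cooperation?*

In this paper, we answer the question positively and determine the rate. Our starting point is an idea of Zhao et al. (2019) from decentralized online learning. They evaluate each local loss at the local model, split the loss into an adversarial and a stochastic component, and observe that communication improves only the stochastic one. We use this observation to design a private algorithm. If only the stochastic component gains from communication, a message need not be much larger than that component, which is $\sigma/\sqrt m$ after averaging $m$ samples. The privacy noise can then be equally small.

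The difficulty is that a user's gradient may be far larger than $\sigma/\sqrt m$, so clipping it to that size introduces bias. We instead replace each empirical loss by a convex envelope whose slope is about $\sigma/\sqrt m$ on every dataset. We prove that, in expectation and up to a small error, this envelope bounds the population risk of the user's personalized model. As a result, arbitrary users attain the rate of identical users.

**Notations.** We use the following conventions.

- $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, and $\Pi$ is the projection onto the domain $\mathcal X$. We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$.
- The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. A tilde also hides logarithmic factors.

## 2 Related work

**User-level privacy.** The $1/\sqrt m$ gain in convex optimization was found by Levy et al. (2021) and developed by Bassily and Sun (2023), Asi and Liu (2024), Lowy et al. (2024) and Lowy (2026). These results need identical or nearly identical users. Cummings et al. (2022) estimate a mean under heterogeneity, with an error that depends on the spread of the users. Afzali et al. (2026) allow arbitrary datasets and bound the empirical loss of one model through the effect of deleting users. Zhao et al. (2024) limit a user's influence on a mean by a Huber loss.

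**Private personalization.** Joint privacy is due to Kearns et al. (2014), and the billboard method for achieving it is due to Hsu et al. (2014). Jain et al. (2021) learn a shared representation in a low-rank linear model. Hu et al. (2021) privatize mean-regularized multi-task learning. Huang et al. (2023) consider data owners who each hold many users. The closest work is Bietti et al. (2022), which we compare with in Section 4.2.

**Penalties between local and global models.** Quadratic penalties and their Moreau envelopes are common in personalization (Dinh et al., 2020). Duan and Wang (2023) use an unsquared norm at scale $1/\sqrt m$ to tolerate outlier tasks. Denevi et al. (2020) use parameter-free online learning to obtain non-private bounds of the form $(R+D/\sqrt n)/\sqrt m$. Our logarithmic penalty also comes from parameter-free learning (McMahan and Orabona, 2014; Jacobsen and Cutkosky, 2022). We analyze it by stability (Bousquet and Elisseeff, 2002). The analysis of the server's noisy gradient method follows Bassily et al. (2019).

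## 3 Problem formulation

User $i\in[n]$ holds a dataset of $m$ random losses $f_{i,1},\dots,f_{i,m}:\mathcal X\to\mathbb R$. Write
$$F_{i,t}=\mathbb E f_{i,t},\qquad F_i=\frac1m\sum_{t=1}^mF_{i,t},\qquad \widehat F_i=\frac1m\sum_{t=1}^mf_{i,t}.$$
Following Zhao et al. (2019), we call $F_{i,t}$ the *adversarial* component and $f_{i,t}-F_{i,t}$ the *stochastic* component. The first may vary arbitrarily with $i$ and $t$. An algorithm gives each user a model $x_i\in\mathcal X$.

A random output $Y$ is $(\varepsilon,\delta)$-private with respect to user $i$ if
$$\Pr(Y\in E)\le e^\varepsilon\Pr(Y'\in E)+\delta$$
for every event $E$, where $Y$ and $Y'$ are the outputs on any two inputs that differ only in user $i$'s dataset. We consider two trust models.

- (**Joint privacy**) A server is trusted. For every $i$, the tuple $(x_l)_{l\ne i}$ is $(\varepsilon,\delta)$-private with respect to user $i$.
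- (**Local privacy**) Nobody is trusted. Users exchange public messages, each computed from the sender's data, the sender's coins and earlier messages. The whole transcript is $(\varepsilon,0)$-private with respect to every user. User $i$ computes $x_i$ from the transcript and its own data and coins.

For $0\le R\le D$, where $D$ bounds the diameter of $\mathcal X$, let
$$\mathcal U_R=\Big\{(u_1,\dots,u_n)\in\mathcal X^n:\ \min_{u\in\mathcal X}\frac1n\sum_{i=1}^n\|u_i-u\|\le R\Big\}.$$
We measure performance by the excess risk
$$\mathcal E_R=\frac1n\sum_{i=1}^n\mathbb EF_i(x_i)-\min_{(u_i)\in\mathcal U_R}\frac1n\sum_{i=1}^nF_i(u_i).$$
The budget $R$ restricts only the reference models, and places no condition on the users. At $R=0$ the reference is the best common model. At $R=D$ it is every user's own optimum.

## 4 Private Envelope Gradient (PEG) algorithm

We first describe PEG and then state its guarantees. All proofs are in the supplementary materials.

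### 4.1 Algorithm description

Given an accuracy parameter $\rho\in(0,1]$ and the noise level $\sigma$, set
$$L=\ln\frac e\rho,\qquad \Lambda=4\sigma\sqrt{\frac Lm},\qquad a=\frac{\Lambda}{2L},\qquad r_0=\frac{\rho^2D}{e}.$$
Define the penalty
$$\phi(r)=a\int_0^r\ln\Big(1+\frac s{r_0}\Big)\,ds,\qquad \Phi(v)=\phi(\|v\|).$$
For a public model $w$, user $i$ has the *local model* and the *envelope*
$$x_i(w)=\operatorname*{argmin}_{x\in\mathcal X}\big\{\widehat F_i(x)+\Phi(w-x)\big\},\qquad h_i(w)=\min_{x\in\mathcal X}\big\{\widehat F_i(x)+\Phi(w-x)\big\}.\tag{1}$$
Its message is $g_i(w)=\nabla\Phi(w-x_i(w))$. This vector is the gradient of $h_i$, and its norm is at most $\Lambda$ for $w\in\mathcal X$ (Lemma 1).

> **Algorithm 1** PEG: Private Envelope Gradient method.
>
> **Require:** Accuracy $\rho$, number of iterations $K$, learning rate $\eta$, noise scale $\nu$, and a fixed $w_1\in\mathcal X$.
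>
> 1. Split the users uniformly at random into two halves $A$ and $B$.
> 2. For each $S\in\{A,B\}$, start from $w_1$ and repeat for $k=1,\dots,K$:
>    - **Query** $g_i(w_k)$ from every user $i\in S$.
>    - **Draw** $\zeta_k\sim\mathcal N(0,\nu^2I_d)$.
>    - **Update** and publish $w_{k+1}=\Pi\big(w_k-\eta(\frac2n\sum_{i\in S}g_i(w_k)+\zeta_k)\big)$.
> 3. For each $S$, publish the average $w^S=\frac1K\sum_{k=1}^Kw_k$ of its run.
> 4. Each $i\in A$ keeps $x_i=x_i(w^B)$, and each $i\in B$ keeps $x_i=x_i(w^A)$.

The shape of $\phi$ matters. At distance $r$ from $w$ its curvature is $a/(r+r_0)$, so the overfitting of a local model grows at most linearly in $r$. The penalty grows slightly faster than linearly and pays for that overfitting, while its slope stays below $\Lambda$. The same argument with a quadratic penalty gives only $\sqrt\rho$ in place of $\rho$ in the bounds below.

### 4.2 Excess risk analysis

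**Assumption 1.** *We assume the following.*

- *The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. Every loss is convex and continuous.*
- *The $nm$ losses are independent, and each $f_{i,t}-F_{i,t}$ is almost surely $\sigma$-Lipschitz, where $\sigma>0$.*
- *We have $0<\varepsilon\le1$, $0<\delta\le1/e$, and $n\ge2$ is even.*

For $G$-Lipschitz losses one can take $\sigma=2G$, but no bound on the adversarial component is needed. The second item is used only for accuracy: privacy holds on all datasets of continuous convex losses. If $n$ is odd, adding a user with zero losses changes only the constants.

**Theorem 1.** *In Algorithm 1, choose*
$$\rho=\min\Big\{1,\frac1{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}}{n\varepsilon}\Big\},\quad K=\lceil\rho^{-3}\rceil,\quad\eta=\frac{D}{8\Lambda\rho K},\quad\nu=\frac{8\Lambda\sqrt{K\ln(1/\delta)}}{n\varepsilon}.$$
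*Under Assumption 1, PEG is $(\varepsilon,\delta)$-jointly private, and simultaneously for all $R$,*
$$\mathcal E_R\le\Lambda\,(R+10\rho D).$$
*Moreover, every user satisfies $\mathbb EF_i(x_i)-\min_{\mathcal X}F_i\le2\Lambda D$.*

Since $\rho\ge n^{-1/2}$, we have $L\lesssim\ln n$, which gives the following rate.

**Corollary 1.** *With the parameters of Theorem 1,*
$$\mathcal E_R\lesssim\sigma\sqrt{\frac{\ln n}{m}}\left(R+D\min\Big\{1,\frac1{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}}{n\varepsilon}\Big\}\right).$$

We discuss three aspects of this bound.

- (**Tightness.**) By Theorem 3 below, it is optimal for all $n,m,d,\varepsilon$ and $R$ when $\delta\le1/n$, apart from the factors $\sqrt{\ln n}$ and $\sqrt{\ln(1/\delta)}$. The terms containing $D$ are necessary even for identical users.
- (**Insight.**) Only the stochastic component appears. A user whose loss decreases steeply does not need to report the size of that slope. It moves its own model, and the envelope accounts for the gain. The last claim of Theorem 1 also keeps each user within a factor $\mathcal O(\sqrt{\ln n})$ of the worst-case rate $\sigma D/\sqrt m$ of training alone.
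- (**Improvement over existing bounds.**) Consider the additive model of Bietti et al. (2022), with gradients bounded by $G$ and a common minimizer of norm $D$. At the best level of personalization, the leading part of their bound has order
$$D\min\Big\{\frac{\sigma}{\sqrt m},\ \frac{\sigma}{\sqrt{nm}}+\frac{G\sqrt{d\ln(1/\delta)}}{n\varepsilon}\Big\}.$$
Corollary 1 replaces $G$ by $\sigma/\sqrt m$, up to $\sqrt{\ln n}$, and needs no smoothness. For $d=m=n$ and constant $\sigma,G,D,\varepsilon$, the rate improves from $\widetilde{\mathcal O}(n^{-1/2})$ to $\widetilde{\mathcal O}(n^{-1})$. On the other hand, their method takes one pass over the data, and their $\sigma$ is only a standard deviation at the optimum. PEG solves the convex problem (1) at each of at most $\lceil n^{3/2}\rceil$ iterations.

Restarting PEG gives an online guarantee.

**Corollary 2.** *Under Assumption 1, suppose that each user receives one loss per round for $m$ rounds, and that $F_{i,t}=F_i$ for all $t$. There is an $(\varepsilon,\delta)$-jointly private online algorithm whose predictions $x_{i,t}$ satisfy, for every $u\in\mathcal X$,*
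$$\mathbb E\sum_{i=1}^n\sum_{t=2}^m\big(f_{i,t}(x_{i,t})-f_{i,t}(u)\big)\lesssim\sigma D\sqrt{m\ln n}\Big(\sqrt n+\frac{\sqrt{d\ln(1/\delta)}}{\varepsilon}\Big).$$

Next we remove the server. The users pass a model along in the order $1,\dots,n$, starting from a fixed $w_1\in\mathcal X$. User $i$ keeps $x_i=x_i(w_i)$ and sends
$$w_{i+1}=\Pi\big(w_i-\eta\,Q(g_i(w_i))\big),\tag{2}$$
where $Q$ is the private unbiased randomizer of Lemma 4.

**Theorem 2.** *Choose $\rho=\min\{1,\frac{\sqrt d}{\varepsilon\sqrt n}\}$ and $\eta=\frac{D}{3n\Lambda\rho}$. Under Assumption 1, protocol (2) is $\varepsilon$-locally private, and $\mathcal E_R\le\Lambda(R+4\rho D)$ for all $R$.*

The following lower bounds match Theorems 1 and 2 up to the logarithmic factors. They allow each user to use its own data freely.

**Theorem 3.** *Let $\mathcal X$ be a Euclidean ball of diameter $D$. Let $0\le R\le D$, $\varepsilon\le1$ and $\delta\le1/n$. For every $(\varepsilon,\delta)$-jointly private algorithm, there are losses satisfying Assumption 1 such that*
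$$\mathcal E_R\gtrsim\frac{\sigma}{\sqrt m}\Big(R+D\min\Big\{1,\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}\Big\}\Big).$$
*For every $\varepsilon$-locally private protocol, with any finite amount of interaction, there are such losses with*
$$\mathcal E_R\gtrsim\frac{\sigma}{\sqrt m}\Big(R+D\min\Big\{1,\frac{\sqrt d}{\varepsilon\sqrt n}\Big\}\Big).$$

Finally, the envelope also works without convexity. For a finite class it gives the rate up to constants.

**Theorem 4.** *Let $\mathcal X$ be a set of $N\ge n\ge2$ models, and let the losses be arbitrary independent random functions into $[0,1]$. If $m\ge\ln N$ and $\varepsilon\le1$, then the minimax value of $\mathcal E_0$ under $(\varepsilon,0)$-joint privacy is*
$$\Theta\left(\sqrt{\frac{\ln N}{m}}\,\min\Big\{1,\frac1{\sqrt n}+\frac{\ln N}{n\varepsilon}\Big\}\right).$$

For binary classification with enough identical users, the known privacy term is $\widetilde{\mathcal O}(\ln N/(n\varepsilon\sqrt m))$ (Ghazi et al., 2023; Li et al., 2024). In Theorem 4 the decay in $m$ survives heterogeneity, but the privacy term grows as $\ln^{3/2}N$.

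## 5 Conclusion

We determined, up to logarithmic factors, the minimax rate of personalized convex learning under user-level joint and local privacy. Arbitrarily different users attain the rate of identical users, because their messages need only have the size of the stochastic component. We leave open whether the factor $\sqrt{\ln n}$ is necessary, and what the rate is for strongly convex losses.

## Supplementary materials for theoretical analysis

We use three standard facts.

- **(F1)** Adding $\mathcal N(0,\nu^2I)$ to a query of Euclidean sensitivity $\Delta$ satisfies zero-concentrated privacy (zCDP) with parameter $\Delta^2/(2\nu^2)$. These parameters add under adaptive composition. Parameter $\kappa$ implies $(\kappa+2\sqrt{\kappa\ln(1/\delta)},\delta)$-privacy (Bun and Steinke, 2016).
- **(F2)** If $H$ is convex on $\mathbb R^d$ with $\beta$-Lipschitz gradient and $0\le\eta\le2/\beta$, then $w\mapsto w-\eta\nabla H(w)$ is nonexpansive (Hardt et al., 2016).
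- **(F3)** If $w_1,u\in\mathcal X$ and $w_{k+1}=\Pi(w_k-\eta v_k)$, then $\sum_k\langle v_k,w_k-u\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_k\|v_k\|^2$ (Zinkevich, 2003).

For a half $S\subset[n]$, write $H_S=\frac2n\sum_{i\in S}h_i$.

**Proof to Theorem 1:**

*Privacy.* Fix the split, which does not depend on the data. Each user takes part in one run. By Lemma 1, replacing its dataset changes each averaged gradient in that run by at most $4\Lambda/n$. By (F1), everything published satisfies zCDP with parameter
$$\kappa=\frac{K(4\Lambda/n)^2}{2\nu^2}=\frac{\varepsilon^2}{8\ln(1/\delta)}.\tag{3}$$
Since $\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$, it is $(\varepsilon,\delta)$-private. The models $(x_l)_{l\ne i}$ are functions of the published values and the other users' data. Joint privacy follows.

*Individual guarantee.* Given the split, the vector $w$ used by user $i$ in Step 4 is independent of that user's losses. Lemmas 2 and 1 give, for every $v\in\mathcal X$,
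$$\mathbb EF_i(x_i)\le\mathbb Eh_i(w)+\Lambda\rho D\le F_i(v)+2\Lambda D.\tag{4}$$
This also proves the bound on $\mathcal E_R$ when $\rho=1$.

*Excess risk.* Let $\rho<1$. Fix $(u_i)\in\mathcal U_R$ and $u\in\mathcal X$ with $\frac1n\sum_i\|u_i-u\|\le R$. Then
$$\begin{aligned}
\frac1n\sum_i\mathbb EF_i(x_i)
&\overset{①}{\le}\frac12\,\mathbb E\big[H_A(w^B)+H_B(w^A)\big]+\Lambda\rho D\\
&\overset{②}{\le}\frac1n\sum_i\mathbb Eh_i(u)+10\Lambda\rho D\\
&\overset{③}{\le}\frac1n\sum_iF_i(u_i)+\Lambda R+10\Lambda\rho D.
\end{aligned}$$
Step ① uses Lemma 2, conditionally on the split and on the other half's run. Step ② uses Lemma 3. Step ③ uses Lemma 1 and $\mathbb E\widehat F_i(u_i)=F_i(u_i)$. ∎

**Lemma 1.** *For every dataset of continuous convex losses, $x_i(w)$ is unique. The function $h_i$ is convex on $\mathbb R^d$, and its gradient is $g_i$, which is $(a/r_0)$-Lipschitz. For all $w,v\in\mathcal X$,*
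$$\|g_i(w)\|\le\Lambda,\qquad h_i(w)\le\widehat F_i(v)+\Lambda\|w-v\|.$$

*Proof.* At a point of norm $r>0$, the Hessian of $\Phi$ has radial eigenvalue $\phi''(r)=a/(r+r_0)$ and tangential eigenvalues $\phi'(r)/r$. Since $\phi'$ is concave and $\phi'(0)=0$, we have $\phi''(r)\le\phi'(r)/r\le\phi''(0)$. The Hessian extends continuously to the origin, so
$$\frac{a}{\|v\|+r_0}I\preceq\nabla^2\Phi(v)\preceq\frac a{r_0}I.\tag{5}$$
Hence the minimizer in (1) is unique. The function $h_i$ is convex as a partial minimum of a jointly convex function.

Using $x_i(w)$ as a candidate at another point $w'$ gives
$$h_i(w')\le h_i(w)+\langle g_i(w),w'-w\rangle+\frac a{2r_0}\|w'-w\|^2.$$
Thus every subgradient of $h_i$ at $w$ equals $g_i(w)$. For a convex function, this quadratic upper bound at every point implies that the gradient is $(a/r_0)$-Lipschitz (Nesterov, 2004, Theorem 2.1.5).

Finally, for $0\le r\le D$,
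$$\phi'(r)\le a\ln(1+e/\rho^2)\le a\ln(e^2/\rho^2)=\Lambda.$$
This bounds $\|g_i(w)\|$. It also gives $\phi(r)\le\Lambda r$, so taking $x=v$ in (1) proves the last claim. ∎

The next lemma is the main step. It shows that the penalty pays for the overfitting of the local model.

**Lemma 2.** *Under Assumption 1, for every fixed $w\in\mathcal X$,*
$$\mathbb EF_i(x_i(w))\le\mathbb Eh_i(w)+\Lambda\rho D.$$

*Proof.* Drop the index $i$. Let $J=\widehat F+\Phi(w-\cdot)$, let $x$ minimize $J$ over $\mathcal X$, and let $r=\|x-w\|$. Fix $t$ and replace $f_t$ by an independent copy $f_t'$. Denote the resulting objective, minimizer and distance by $J'$, $x'$ and $r'$.

The segment $[x,x']$ lies within distance $r+r'$ of $w$. By (5), both objectives are $\mu$-strongly convex on this segment, where $\mu=a/(r+r'+r_0)$. Optimality of $x$ and $x'$ gives
$$\mu\|x-x'\|^2\le J(x')-J(x)+J'(x)-J'(x')\overset{①}{\le}\frac{2\sigma}{m}\|x-x'\|.$$
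In ①, the adversarial component cancels from $J-J'=(f_t-f_t')/m$, so this difference is $(2\sigma/m)$-Lipschitz. Since $r$ and $r'$ have the same law,
$$\mathbb E\|x-x'\|\le\frac{2\sigma}{ma}\,(2\,\mathbb Er+r_0).$$

The function $F_t-f_t$ is $\sigma$-Lipschitz. Its value at $x'$ has mean zero, because $x'$ is independent of $f_t$. Therefore $\mathbb E[(F_t-f_t)(x)]\le\sigma\,\mathbb E\|x-x'\|$. Averaging over $t$ and using $\sigma^2/(ma)=\Lambda/8$, we obtain
$$\mathbb E\big[F(x)-\widehat F(x)\big]\le\frac\Lambda2\,\mathbb Er+\frac\Lambda4r_0.\tag{6}$$

For $s\ge\rho D$ we have $\phi'(s)\ge a\ln(e/\rho)=\Lambda/2$. Hence $\frac\Lambda2r\le\phi(r)+\frac\Lambda2\rho D$ for all $r\ge0$. As $r_0\le\rho D$, the right side of (6) is at most $\mathbb E\phi(r)+\Lambda\rho D$. The claim follows from $h(w)=\widehat F(x)+\phi(r)$. ∎

**Lemma 3.** *Use the parameters of Theorem 1 with $\rho<1$. Fix all datasets and $u\in\mathcal X$. For a uniformly random half $S$,*
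$$\mathbb EH_{S^c}(w^S)\le\frac1n\sum_ih_i(u)+9\Lambda\rho D.$$

*Proof.* The noisy gradients are unbiased and have second moment at most $\Lambda^2+d\nu^2$. By (F3) and convexity,
$$\mathbb EH_S(w^S)\le\frac1n\sum_ih_i(u)+\frac{D^2}{2\eta K}+\frac\eta2(\Lambda^2+d\nu^2).\tag{7}$$

Choose $I\in S$ and $I'\notin S$ uniformly, and let $S'=(S\setminus\{I\})\cup\{I'\}$. Run the iteration on $S$ and $S'$ with the same noise. We have
$$\frac{\eta a}{r_0}=\frac{e}{16LK\rho^3}\le1,$$
so (F2) applies to $H_S$. Also, $\|\nabla H_S-\nabla H_{S'}\|\le4\Lambda/n$ on $\mathcal X$. Each step therefore increases the distance between the runs by at most $4\eta\Lambda/n$, and $\|w^S-w^{S'}\|\le4\eta K\Lambda/n$.

The pairs $(S,I')$ and $(S',I)$ have the same law. Since $h_I$ is $\Lambda$-Lipschitz on $\mathcal X$,
$$\mathbb EH_{S^c}(w^S)=\mathbb Eh_I(w^{S'})\le\mathbb EH_S(w^S)+\frac{4\eta K\Lambda^2}{n}.\tag{8}$$
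The error terms in (7) and (8) sum to
$$\frac{D^2}{2\eta K}+\eta K\Lambda^2\Big(\frac1{2K}+\frac{32d\ln(1/\delta)}{n^2\varepsilon^2}+\frac4n\Big)\le\frac{D^2}{2\eta K}+33\,\eta K\Lambda^2\rho^2.$$
Since $\eta K=D/(8\Lambda\rho)$, this is at most $9\Lambda\rho D$. ∎

**Proof to Corollary 2:**

Let $J=\lfloor\log_2m\rfloor$. After round $2^j$, for $0\le j\le J$, run PEG on the losses seen so far with privacy parameters $\varepsilon_j=\frac\varepsilon2\,2^{(j-J)/4}$ and $\delta$. Use its models for the next $2^j$ rounds, or until the end. Since $\sum_j\varepsilon_j^2\le\varepsilon^2$, privacy follows from (3) and (F1).

Let $\rho$ be as in Theorem 1. Run $j$ has accuracy parameter at most $2^{1+(J-j)/4}\rho$, and its models are independent of later losses. By Corollary 1 with $R=0$, the regret is at most a constant times
$$\sum_{j=0}^J2^jn\,\sigma D\sqrt{\frac{\ln n}{2^j}}\;2^{(J-j)/4}\rho\lesssim n\rho\,\sigma D\sqrt{m\ln n}.\qquad∎$$

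The following randomizer is a Gaussian version of the one in Duchi et al. (2018).

**Lemma 4.** *For $\varepsilon\le1$, there is an $(\varepsilon,0)$-private randomizer $Q$ on $\{g:\|g\|\le\Lambda\}$ with $\mathbb EQ(g)=g$ and $\mathbb E\|Q(g)\|^2\le9d\Lambda^2/\varepsilon^2$.*

*Proof.* Draw $\zeta\sim\mathcal N(0,I_d)$, and then draw $s\in\{-1,1\}$ with conditional mean $\tanh(\varepsilon/2)\frac{\|g\|}{\Lambda}\operatorname{sign}\langle\zeta,g\rangle$. Output
$$Q(g)=\sqrt{\pi/2}\;\Lambda\coth(\varepsilon/2)\,s\,\zeta.$$
Given $\zeta$, each sign has probability between $1/(1+e^\varepsilon)$ and $e^\varepsilon/(1+e^\varepsilon)$, which proves privacy. Unbiasedness follows from $\|g\|\,\mathbb E[\zeta\operatorname{sign}\langle\zeta,g\rangle]=\sqrt{2/\pi}\,g$. The second moment is $\frac\pi2d\Lambda^2\coth^2(\varepsilon/2)$, and $\varepsilon\coth(\varepsilon/2)\le2.2$. ∎

**Proof to Theorem 2:**

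Each dataset enters the transcript through one call to $Q$, so Lemmas 1 and 4 give privacy. The vector $w_i$ is independent of user $i$'s losses. If $\rho=1$, then (4) proves the claim. Otherwise $d/\varepsilon^2=n\rho^2$, and convexity, Lemma 4 and (F3) give
$$\mathbb E\sum_i\big(h_i(w_i)-h_i(u)\big)\le\frac{D^2}{2\eta}+\frac{9\eta nd\Lambda^2}{2\varepsilon^2}=3n\Lambda\rho D.$$
Lemma 2 gives $\mathbb EF_i(x_i)\le\mathbb Eh_i(w_i)+\Lambda\rho D$. Lemma 1 gives $\mathbb Eh_i(u)\le F_i(u_i)+\Lambda\|u_i-u\|$. Averaging over $i$ completes the proof. ∎

**Proof to Theorem 3:**

We use the fingerprinting method in the form of Kamath et al. (2019). A user's own samples play the role of the public samples in Ullah et al. (2024). The local case is a Fisher information argument in the spirit of Barnes et al. (2020).

*The instance.* Center $\mathcal X$ at the origin. For $0<r\le D/2$, let $C=[-r/\sqrt d,r/\sqrt d]^d\subset\mathcal X$ and
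$$f(x;z)=\frac\sigma2\Big(\operatorname{dist}(x,C)-\frac{\langle x,z\rangle}{\sqrt d}\Big),\qquad z\in\{-1,1\}^d.$$
Draw $\theta$ uniformly from $[-b,b]^d$, where $b\le1/2$. Given $\theta$, the samples $z_{l,t}$ are independent, with independent coordinates and mean $\theta$. The losses $f(\cdot;z_{l,t})$ satisfy Assumption 1.

Projection onto $C$ does not increase the population loss, whose minimum is attained at a corner of $C$. Fix a user $i$, and let $y\in[-1,1]^d$ be $\sqrt d/r$ times the projection of $x_i$ onto $C$. Then
$$F_i(x_i)-\min F_i\ge\frac{\sigma r}{2d}\big(\|\theta\|_1-\langle\theta,y\rangle\big),\qquad\mathbb E\|\theta\|_1=\frac{db}2.\tag{9}$$

Let $S_l=\sum_t(z_{l,t}-\theta)$. Given $\theta$, these vectors are independent and centered, with covariance at most $mI$. The function $p_j(\theta)=\mathbb E[y_j\mid\theta]$ is a polynomial. Integration by parts and differentiation of the likelihood give
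$$\mathbb E[\theta_jp_j]=\mathbb E\Big[\frac{b^2-\theta_j^2}{2}\,\partial_jp_j\Big],\qquad\partial_jp_j=\frac{\mathbb E[y_j\sum_lS_{l,j}\mid\theta]}{1-\theta_j^2}.$$
Consequently,
$$\mathbb E\langle\theta,y\rangle=\sum_{l=1}^n\mathbb E\langle v,S_l\rangle,\qquad v_j=\frac{b^2-\theta_j^2}{2(1-\theta_j^2)}\,y_j,\qquad\|v\|\le V:=\frac{b^2\sqrt d}{2}.\tag{10}$$
Suppose that the sum in (10) is at most $\Gamma V\sqrt{md}$, where $\Gamma\ge1$ does not depend on $b$. Choosing $b=1/(2\Gamma\sqrt m)$ makes it at most $db/4$. Then (9) yields
$$\mathbb E\big[F_i(x_i)-\min F_i\big]\ge\frac{\sigma r}{16\,\Gamma\sqrt m}.\tag{11}$$
We now find valid values of $\Gamma$, working conditionally on $\theta$. The term $l=i$ in (10) is always at most $V\sqrt{md}$.

*Any algorithm.* Since $\mathbb E\|\sum_lS_l\|\le\sqrt{nmd}$, we may take $\Gamma=\sqrt n$.

*Joint privacy.* For $l\ne i$, let $v'$ be computed after replacing user $l$'s dataset by an independent copy. Put $Z=\langle v,S_l\rangle$ and $Z'=\langle v',S_l\rangle$. Because $v'$ is independent of $S_l$, we have $\mathbb EZ'=0$ and $\mathbb E|Z'|\le V\sqrt m$.

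Given all the data, both variables are bounded in absolute value by $V\|S_l\|$. Integrating the privacy inequality over their tails and then averaging gives
$$\mathbb EZ_+\le e^\varepsilon\,\mathbb EZ'_++\delta V\sqrt{md},\qquad\mathbb EZ_-\ge e^{-\varepsilon}\,\mathbb EZ'_--\delta V\sqrt{md}.$$
Hence $\mathbb EZ\le2\varepsilon V\sqrt m+2\delta V\sqrt{md}$. As $n\delta\le1$, we may take $\Gamma=3+2n\varepsilon/\sqrt d$.

*Local privacy.* Let $Y$ be the transcript and $M_l=\mathbb E[S_l\mid Y]$. The likelihood of $Y$ factors over the senders, so the users' data and coins remain independent across users given $Y$. Therefore
$$\mathbb E\langle v,S_l\rangle=\mathbb E\langle v,M_l\rangle\quad(l\ne i),\qquad\mathbb E\langle M_l,M_{l'}\rangle=\mathbb E\langle S_l,S_{l'}\rangle=0\quad(l\ne l').$$
By privacy and Bayes' rule, the posterior law of user $l$'s dataset has density in $[e^{-\varepsilon},e^\varepsilon]$ relative to its prior. For every unit vector $\omega$, it follows that
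$$\langle\omega,M_l\rangle\le(e^\varepsilon-1)\,\mathbb E|\langle\omega,S_l\rangle|\le2\varepsilon\sqrt m.$$
Thus $\mathbb E\|\sum_{l\ne i}M_l\|\le2\varepsilon\sqrt{nm}$, and we may take $\Gamma=1+2\varepsilon\sqrt{n/d}$.

Take $r=D/2$ and average (11) over $i$. All users have the same minimizer and $\mathcal E_R\ge\mathcal E_0$. These three values of $\Gamma$ therefore give the terms containing $D$.

*The term $R$.* For $R>0$, take $r=R/2$ and give each user an independent parameter $\theta^{(i)}$. Their minimizers have norm $r$, so they form a tuple in $\mathcal U_R$. Differentiating in $\theta^{(i)}$ leaves only the term $l=i$ in (10). Hence (11) holds with $\Gamma=1$.

In each case, some fixed choice of the parameters attains at least the average risk. The largest of the resulting bounds is at least a constant times their sum. ∎

**Proof to Theorem 4:**

*Upper bound.* Let $\tau=\sqrt{2\ln(2Nn)/m}$. In (1), replace the penalty by $\tau\mathbf 1\{x\ne w\}$ and break ties by a fixed rule. Then
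$$h_i(w)=\min\{\widehat F_i(w),\ \min\widehat F_i+\tau\}.$$
The server publishes $w$ with probability proportional to $\exp(-\frac{\varepsilon}{2\tau}\sum_ih_i(w))$, and user $i$ keeps $x_i=x_i(w)$.

Each $h_i-\min\widehat F_i$ takes values in $[0,\tau]$, and additive constants do not affect the draw. This is therefore the exponential mechanism with sensitivity $\tau$, which is $(\varepsilon,0)$-private (McSherry and Talwar, 2007). Since the entropy of $w$ is at most $\ln N$, on every input
$$\mathbb E_w\sum_ih_i(w)\le\min_u\sum_i\widehat F_i(u)+\frac{2\tau\ln N}{\varepsilon}.$$

Let $\Delta_i=\max_x|\widehat F_i(x)-F_i(x)|$. Considering the cases $x_i=w$ and $x_i\ne w$ shows that
$$F_i(x_i)\le h_i(w)+F_i(w)-\widehat F_i(w)+(2\Delta_i-\tau)_+.$$
Hoeffding's inequality and the corresponding maximal inequality give
$$\mathbb E(2\Delta_i-\tau)_+\le\int_\tau^\infty2Ne^{-ms^2/2}\,ds\le\frac1{nm\tau}\le\frac\tau n,\qquad\mathbb E\max_x\frac1n\sum_i(F_i-\widehat F_i)(x)\le\sqrt{\frac{\ln N}{2nm}}.$$
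Combining these bounds,
$$\mathcal E_0\le\sqrt{\frac{\ln N}{2nm}}+\frac{2\tau\ln N}{n\varepsilon}+\frac\tau n.$$
Here $\tau\asymp\sqrt{\ln N/m}$, because $N\ge n$. Alternatively, minimizing each $\widehat F_i$ without communication gives $\mathcal E_0\le\sqrt{\ln N/(2m)}$. The better of the two methods attains the stated rate.

*Lower bound.* Draw $x^*$ uniformly from $\mathcal X$. An *informative* loss has independent Bernoulli values, with mean $\frac12-\gamma$ at $x^*$ and mean $\frac12$ elsewhere.

Consider any estimate $\hat x$ based on $M$ informative losses. If all means were $\frac12$, it would equal $x^*$ with probability $1/N$. The likelihood ratio against that null model has second moment $(1+4\gamma^2)^M$. For $\gamma^2=\ln N/(8M)$, the Cauchy–Schwarz inequality gives
$$\Pr(\hat x=x^*)\le N^{-1/2}e^{2\gamma^2M}=N^{-1/4}.\tag{12}$$
Below we have $M\ge m\ge\ln N$, so $\gamma<1/2$.

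First, let all losses be informative and take $M=nm$. Then (12) gives $\mathcal E_0\gtrsim\sqrt{\ln N/(nm)}$.

Second, give informative losses to only $q=\min\{n,\lceil\ln N/(8\varepsilon)\rceil\}$ users, with $\gamma^2=\ln N/(8m)$. Give zero losses to the others. Fix one of the $q$ users, say $i$. By joint privacy, $\Pr(x_i=x^*)$ is at most $e^{(q-1)\varepsilon}\le N^{1/8}$ times its value after the other $q-1$ informative datasets are replaced by zeros. After that replacement, (12) applies with $M=m$. Hence $\Pr(x_i=x^*)\le N^{-1/8}$, and for some $x^*$,
$$\mathcal E_0\ge\frac{q\gamma}{n}\big(1-2^{-1/8}\big)\gtrsim\sqrt{\frac{\ln N}{m}}\,\min\Big\{1,\frac{\ln N}{n\varepsilon}\Big\}.$$
Taking the larger of the two lower bounds completes the proof. ∎
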